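\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Sectorial strict pseudocontractions and\\ nearly linear convergence of extrapolated\\ projection methods without regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the iteration $x^{k+1}=x^k+\sigma_k(V(x^k)-x^k)$ can be made by the choice of the scalars $\sigma_k$ alone. Let $V$ be the composition of a $\lambda$-relaxed and a $\mu$-relaxed projection onto closed convex subsets of $\R^n$, where $\lambda\mu<4$, and let $V$ have a fixed point. We give a rule which evaluates $V$ once per step and reaches the residual $\varepsilon$ in $O(\log^n(1/\varepsilon))$ steps. No regularity is assumed, the sets may be disjoint, and the bound does not depend on their shape. The result holds for a class of operators, called sectorial, which also covers cyclic projections, projected Landweber methods and gradient descent for every smooth convex function. For this class the exponent $n$ is optimal among deterministic rules that keep the iterates in a prescribed ball. In contrast, the Douglas--Rachford operator may need a number of steps of order $\varepsilon^{-2}$ in the plane, for every choice of $\sigma_k$.
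\end{abstract}

\section{Introduction}

Many methods for convex feasibility problems iterate an operator $V$ which is assembled from metric projections by relaxation, convex combination and composition \cite{BB96,BC17,Ceg12}. These methods are slow if the sets meet tangentially or at a small angle. A classical remedy \cite{GPR67,Pie84,BCK06,CC12} is \textit{extrapolation}: one keeps the direction of the step and changes its length,
\begin{equation}
x^{k+1}=x^k+\sigma_k(V(x^k)-x^k). \label{e-iter}
\end{equation}
Here $\sigma_k>0$ includes both the relaxation parameter and the extrapolation factor. Cegielski \cite{Ceg23} considered (\ref{e-iter}) for $V=UT$, where $T$ and $U$ are $\lambda$- and $\mu$-relaxations of firmly nonexpansive operators and $\lambda\mu<4$. He found extrapolations which preserve weak convergence, and compared them numerically with the Douglas--Rachford method, in particular for a ball and a tangent hyperplane. If $T$ and $U$ have no common fixed point, then his formula depends in general on an unknown fixed point of $UT$.

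The purpose of extrapolation is speed, but the known fast rates rest on additional assumptions. Linear convergence holds under linear regularity \cite{BKRZ19,CRZ25}, and in this case the basic method also converges linearly. For semialgebraic sets the basic method has a polynomial rate \cite{BLT17}. Two results are closer to ours. In \cite{ABBIS21} the circumcentered-reflection method was shown to converge linearly for special families of sets without an error bound. Davis, Drusvyatskiy and Jiang \cite{DDJ24} proved that gradient descent with adaptive steps converges locally at a nearly linear rate for sufficiently smooth, not necessarily convex, functions with fourth-order growth. For steps fixed in advance, see the polynomial upper and lower bounds in \cite{AP23,MC26}. This leaves the following questions:

\begin{enumerate}
\item Can $\sigma_k$ be chosen, from the computed values of $V$ only, so that (\ref{e-iter}) reduces the residual faster than any power of $1/k$ for \textit{all} closed convex sets in $\R^n$?

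\item Which property of $V$ makes this possible, and is it preserved by convex combinations and compositions?

\item What is the best rate that the choice of $\sigma_k$ can guarantee?
\end{enumerate}

We answer question 2 in Section \ref{s-3} and questions 1 and 3 in Section \ref{s-4}. The main results are Theorems \ref{t-main} and \ref{t-lower}. The first shows that $O(\log^n(1/\varepsilon))$ steps suffice to obtain $\Vert V(x^k)-x^k\Vert\le\varepsilon$, where $n$ is the dimension of the space on which $V$ acts. The second shows that this order is necessary for deterministic rules with uniformly bounded iterates, already for alternating projections between an $n$-dimensional subspace and a convex set.

Our constants grow very rapidly with $n$, so the results determine the order of convergence and do not provide a practical code. Cutting plane methods need only $O(\log(1/\varepsilon))$ evaluations in a fixed dimension \cite{NY83}, but they may move to arbitrary points. The difficulty in (\ref{e-iter}) is that only one ray is available at each step.

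Several ideas below have precedents. Geometrically decreasing step lengths are familiar from subgradient methods \cite{Gof77}, and short steps which prepare a long one are used in \cite{DDJ24}. Recursion on the dimension leads to powers of a logarithm in nested cutting plane methods \cite{BZJ23}. The lower bound uses the resisting oracle technique of \cite{NY83}.

\section{Preliminaries}

Let $\HH$ be a real Hilbert space. We denote by $\Ball(c,r)$ the closed ball with center $c$ and radius $r$, and by $P_C$ the metric projection onto a nonempty closed convex set $C$. For $V:\HH\to\HH$ and $\lambda>0$, the $\lambda$-\textit{relaxation} of $V$ is $V_\lambda:=\Id+\lambda(V-\Id)$. We write
\begin{equation*}
F_V:=\Id-V,\qquad [x,y]_V:=\langle F_V(x)-F_V(y),x-y\rangle ,
\end{equation*}
and omit the index $V$ if it is clear. We call $\Vert F(x)\Vert$ the \textit{residual} at $x$.

\begin{definition}\rm
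An operator $V$ is $\lambda$-\textit{relaxed firmly nonexpansive} ($\lambda$-RFNE), where $\lambda>0$, if for all $x,y\in\HH$
\begin{equation}
\Vert F(x)-F(y)\Vert^2\le\lambda[x,y]. \label{e-RFNE}
\end{equation}
\end{definition}

These are exactly the strict pseudocontractions with constant $1-2/\lambda$ \cite[Sec. 2]{Ceg23}. An example is $(P_C)_\lambda$. By (\ref{e-RFNE}), $F$ is $\lambda$-Lipschitz.

\begin{proposition}\label{p-known}
A convex combination $\sum_iw_iT_i$ of $\lambda_i$-RFNE operators is $(\sum_iw_i\lambda_i)$-RFNE. If $T$ is $\lambda$-RFNE, $U$ is $\mu$-RFNE and $\lambda\mu<4$, then $UT$ is $\nu$-RFNE with $\nu=4(\lambda+\mu-\lambda\mu)/(4-\lambda\mu)$.
\end{proposition}

\begin{proof}
See \cite[Props 2.4 and 2.5]{BDP22} or \cite[Secs 3.1 and 3.2]{Ceg23}.
\end{proof}

\begin{definition}\rm
A \textit{path} of $V$ is a finite or infinite sequence satisfying (\ref{e-iter}) with $\sigma_k>0$. Put $\ell_k:=\Vert x^{k+1}-x^k\Vert$. The \textit{length} of the path is $\sum_k\ell_k$, and its \textit{energy} is $\sum_k\ell_k^2$.
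\end{definition}

For every path and every $z\in\HH$ we have
\begin{equation}
\Vert x^{k+1}-z\Vert^2=\Vert x^k-z\Vert^2-2\sigma_k\langle F(x^k),x^k-z\rangle+\ell_k^2. \label{e-id}
\end{equation}
We also need three standard facts.

\begin{lemma}\label{l-std}
\begin{enumerate}
\item[$\mathrm{(i)}$] If $F:\R^n\to\R^n$ is continuous and monotone, then every closed ball $D$ contains a point $z$ such that $\langle F(x),x-z\rangle\ge0$ for all $x\in D$.

\item[$\mathrm{(ii)}$] A ball of radius $R$ in $\R^n$ contains at most $(1+2R/\delta)^n$ points whose pairwise distances exceed $\delta$.

\item[$\mathrm{(iii)}$] Let $w_1,\dots,w_d$ be vectors of norm at most $1$ in a $d$-dimensional subspace $W$. If each $w_p$ has distance at least $\eta$ from the span of its predecessors, then $\sum_p|\langle w_p,y\rangle|\ge(\eta/d)^d\Vert P_W(y)\Vert$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
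(i) By Brouwer's theorem there is $z$ with $z=P_D(z-F(z))$. Then $\langle F(x),x-z\rangle\ge\langle F(z),x-z\rangle\ge0$ on $D$. (ii) Compare volumes. (iii) In an orthonormal basis of $W$, the matrix with rows $w_p$ has determinant of modulus at least $\eta^d$ and norm at most $d$. Hence its least singular value is at least $(\eta/d)^d$.
\end{proof}

The next example shows that (\ref{e-RFNE}) alone cannot give a positive answer to question 1.

\begin{example}\label{ex-DR}\rm
Let $A,B\subseteq\R^2$ be lines through $0$ at an angle $\theta$, where $\sin\theta=\varepsilon\in(0,1)$, and let $V:=(P_B)_2(P_A)_2$. Then (\ref{e-iter}) with $\sigma_k=1/2$ is the Douglas--Rachford method. Since $V$ is a rotation by $2\theta$, we have $\Vert F(x)\Vert=2\varepsilon\Vert x\Vert$, and the line through $x$ and $V(x)$ has distance $\Vert x\Vert\cos\theta$ from $0$. Let $\Vert x^0\Vert=1$. For arbitrary real $\sigma_k$ we obtain $\Vert x^k\Vert^2\ge(1-\varepsilon^2)^k\ge1-k\varepsilon^2$. Thus $\Vert F(x^k)\Vert\le\varepsilon$ requires $k\ge\frac34\varepsilon^{-2}$.
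\end{example}

\section{Properties of sectorial operators}\label{s-3}

In this section we introduce a condition which limits the rotation seen in Example \ref{ex-DR}.

\begin{definition}\rm
We say that $V:\HH\to\HH$ is $a$-\textit{sectorial}, where $a\ge1$, if for all $x,y,z\in\HH$
\begin{equation}
\langle F(x)-F(z),y-z\rangle\le a\left([x,z]+[y,z]\right). \label{e-sect}
\end{equation}
\end{definition}

Setting $y=z$ shows that $F$ is then monotone. For linear $F$, (\ref{e-sect}) is the usual sector condition. In general it is a weak form of the angle-boundedness of Amann \cite{Ama69} and of Br\'ezis and Browder \cite{BrB75}, in which the coefficient of $[y,z]$ equals $1$. We use the weaker form because it passes to compositions.

\subsection{Convex combinations and compositions}

\begin{theorem}\label{t-calc}
\begin{enumerate}
\item[$\mathrm{(i)}$] If $\Id-V$ is the gradient of a convex function, then $V$ is $1$-sectorial.

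\item[$\mathrm{(ii)}$] Relaxations and convex combinations of $a$-sectorial operators are $a$-sectorial.

\item[$\mathrm{(iii)}$] Let $T$ be $\lambda$-RFNE, let $U$ be $\mu$-RFNE, and let both be $a$-sectorial. If $q:=\sqrt{\lambda\mu}/2<1$, then $UT$ is $\frac{a+q}{1-q}$-sectorial.

\item[$\mathrm{(iv)}$] If $\lambda\mu\ge4$, then there is no $a$ such that $(P_B)_\mu(P_A)_\lambda$ is $a$-sectorial for all lines $A,B\subseteq\R^2$ through $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Adding three gradient inequalities gives
\begin{equation*}
\langle F(x),y-x\rangle+\langle F(y),z-y\rangle+\langle F(z),x-z\rangle\le0,
\end{equation*}
and the left-hand side equals $\langle F(x)-F(z),y-z\rangle-[x,z]-[y,z]$.

(ii) Both sides of (\ref{e-sect}) are linear in $F$.

(iii) Fix $z$. For $x\in\HH$ denote
\begin{gather*}
g_x:=F_T(x)-F_T(z),\qquad h_x:=F_U(T(x))-F_U(T(z)),\\
\alpha_x:=[x,z]_T,\qquad \beta_x:=[T(x),T(z)]_U.
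\end{gather*}
Then $F_{UT}(x)-F_{UT}(z)=g_x+h_x$ and $x-z=T(x)-T(z)+g_x$. By (\ref{e-RFNE}),
\begin{equation*}
|\langle h_x,g_y\rangle|\le\sqrt{\lambda\mu\beta_x\alpha_y}\le q(\beta_x+\alpha_y).
\end{equation*}
In particular,
\begin{equation}
[x,z]_{UT}=\alpha_x+\beta_x+\langle h_x,g_x\rangle\ge(1-q)(\alpha_x+\beta_x). \label{e-coer}
\end{equation}
Applying (\ref{e-sect}) to $T$ and to $U$, we obtain
\begin{align*}
\langle g_x+h_x,y-z\rangle&=\langle g_x,y-z\rangle+\langle h_x,T(y)-T(z)\rangle+\langle h_x,g_y\rangle\\
&\le(a+q)(\alpha_x+\beta_x+\alpha_y+\beta_y).
\end{align*}
Together with (\ref{e-coer}) for $x$ and for $y$, this proves (iii).

(iv) Let $A$ and $B$ have unit normals $e$ and $e'$ with $\langle e,e'\rangle=\cos\theta\in(0,1)$. Put $T:=(P_A)_\lambda$ and $U:=(P_B)_\mu$, and write $x-T(x)=\xi_1e$ and $T(x)-UT(x)=\xi_2e'$. The map $x\mapsto\xi$ is a linear bijection. If $y$ corresponds to $\zeta$, then
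\begin{equation*}
\langle F_{UT}(x),y\rangle=\Phi_\theta(\xi,\zeta):=\frac{\xi_1\zeta_1}{\lambda}+\frac{\xi_2\zeta_2}{\mu}+\xi_2\zeta_1\cos\theta .
\end{equation*}
Suppose that one $a$ serves for all $\theta$. Letting $\theta\to0$ gives $\Phi_0(\xi,\zeta)\le a(\Phi_0(\xi,\xi)+\Phi_0(\zeta,\zeta))$. Since $\lambda\mu\ge4$, there is $\xi\neq0$ with $\Phi_0(\xi,\xi)=0$. Replacing $\xi$ by its real multiples yields $\Phi_0(\xi,\cdot)=0$. Hence $\xi=0$, a contradiction.
\end{proof}

\begin{example}\label{ex-class}\rm
Metric projections, proximity operators and Landweber operators related to metric projections are $1$-RFNE and satisfy (i) \cite{BC17,Ceg12}. For instance, $\Id-P_C$ is the gradient of $\frac12\dist(\cdot,C)^2$. By Proposition \ref{p-known} and Theorem \ref{t-calc}, every operator built from them by relaxations, convex combinations and compositions with $\lambda\mu<4$ is RFNE and sectorial. Both constants depend only on the formula used, and not on the sets or functions. This covers cyclic, simultaneous and string-averaged projections, as well as projected Landweber operators.
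\end{example}

\subsection{Paths of sectorial operators}

A path of small energy cannot travel far and then return close to its starting point. For gradient flows of convex functions this follows from self-contractedness \cite{DLS10}. The next theorem requires no objective function.

\begin{theorem}\label{t-loop}
Let $x^0,\dots,x^m$ be a path of an $a$-sectorial operator. If its energy is at most $s^2$ and $\Vert x^m-x^0\Vert\le s$, then its diameter $D$ satisfies $D\le70as$.
\end{theorem}

\begin{proof}
We may suppose that $s<D$. All sums run over $0,\dots,m-1$. Put $t:=\sum_l\sigma_l$ and $e_k:=t^{-1}\sum_l\sigma_l[x^k,x^l]\ge0$. Summing (\ref{e-id}) with $z=x^l$ gives
\begin{equation*}
2\sum_k\sigma_k\langle F(x^k),x^k-x^l\rangle\le\Vert x^0-x^l\Vert^2-\Vert x^m-x^l\Vert^2+s^2\le3sD.
\end{equation*}
We average over $l$ with the weights $\sigma_l/t$ and use the symmetry in $k$ and $l$. This gives
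\begin{equation}
\sum_k\sigma_ke_k\le3sD. \label{e-ek}
\end{equation}
Let $p<m$ minimize $e_k$. By (\ref{e-sect}) and monotonicity,
\begin{equation*}
\langle F(x^k)-F(x^l),x^p-x^k\rangle\le\langle F(x^k)-F(x^l),x^p-x^l\rangle\le a([x^k,x^l]+[x^p,x^l]).
\end{equation*}
We average over $l$ again. Since $\sum_l\sigma_lF(x^l)=x^0-x^m$, we obtain
\begin{equation*}
\langle F(x^k),x^p-x^k\rangle\le sD/t+2ae_k.
\end{equation*}
By (\ref{e-id}) and (\ref{e-ek}), the positive increments of $\Vert x^k-x^p\Vert^2$ along the path add up to at most $(3+12a)sD$. Passing from $x^m$ to $x^0$ increases this quantity by at most $2sD$. Starting at $x^p$ and going once around the resulting cycle, we get $\Vert x^k-x^p\Vert^2\le(5+12a)sD$ for all $k$. Hence $D^2\le4(5+12a)sD\le70asD$.
\end{proof}

\section{Convergence properties of extrapolated iterations}\label{s-4}

In Subsections \ref{ss-rule} and \ref{ss-rate}, $V:\R^n\to\R^n$ is $a$-sectorial and $F=\Id-V$ is $L$-Lipschitz, where $L>0$. For $x\notin\Fix V$ put $u(x):=F(x)/\Vert F(x)\Vert$. A \textit{step of length} $\ell$ replaces the current iterate $x$ by $x-\ell u(x)$. This is (\ref{e-iter}) with $\sigma_k=\ell/\Vert F(x^k)\Vert$. If an iterate is a fixed point, then everything stops and the sequence is regarded as constant from then on.

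\subsection{The nested extrapolation method}\label{ss-rule}

In a narrow valley the directions $u(x^k)$ stay close to a proper subspace $W'$, and the iterates hardly move along the valley. We therefore run a copy of the method designed for dimension $\dim W'$, with very short steps, until a direction away from $W'$ appears. Then we make a longer step.

The constants depend only on $n$ and $a$. Let $b:=\lceil70a\rceil$, $\eta_0:=1$ and $C_0\equiv0$. For $d=1,\dots,n$, integers $i\ge1$ and reals $\Gamma\ge1$, define in turn
\begin{gather*}
\kappa_d:=\left(\frac{\eta_{d-1}}{2d}\right)^d,\qquad\Lambda_d:=\left\lceil\frac{10d}{\kappa_d}\right\rceil+9,\qquad M_{d,i}:=2^{i+1}db^2\Lambda_d^2,\\
S_d(\Gamma):=\sum_{1\le i\le(1+2b\Gamma)^n}dM_{d,i}\left(1+C_{d-1}(2M_{d,i})\right),\\
\eta_d:=1/S_d(2\Lambda_d),\qquad C_d(\Gamma):=S_d(\Gamma)+3S_d(2\Lambda_d).
\end{gather*}
Note that
\begin{equation}
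\eta_d\le1/(2\Lambda_d)\le\eta_{d-1}/2. \label{e-eta}
\end{equation}

\begin{definition}\label{d-Z}\rm
Let $W\subseteq\R^n$ be a subspace of dimension $d\ge1$ and let $\rho>0$. The procedure $Z(W,\rho)$ consists of \textit{stages} with radii $r=\rho,\rho/2,\rho/4,\dots$. A stage consists of \textit{rounds} $i=1,2,\dots$. The \textit{center} $c$ of a round is the iterate at which it starts. In round $i$ we put $\ell:=\Lambda_dr/M_{d,i}$ and perform $M_{d,i}$ \textit{sweeps}. In each sweep we do the following for $p=1,\dots,d$:
\begin{enumerate}
\item[(a)] Choose a subspace $W'\subseteq W$ of dimension $d-1$ containing the vectors $w_1,\dots,w_{p-1}$ of this sweep.

\item[(b)] Run $Z(W',\ell)$ until the current iterate $x$ satisfies $\dist(u(x),W')\ge\eta_{d-1}$.

\item[(c)] Put $w_p:=P_W(u(x))$ and make a step of length $\ell$.
\end{enumerate}
The round is \textit{abandoned} as soon as an iterate, produced in (b) or in (c), lies outside $\Ball(c,r)$. The next round of the same stage then starts from this iterate. If all sweeps are performed inside $\Ball(c,r)$, then the round is \textit{complete} and the next stage starts.

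We call $Z(\R^n,\rho)$ the \textit{nested extrapolation} (NEX) \textit{method}.
\end{definition}

The test in (b) is made before every step of the call, including the steps made at deeper levels. When a call or a round is stopped, so is everything it has called. No step is ever undone. For $d=1$ the test holds at once, so the recursion ends there. Thus NEX generates a single path and evaluates $V$ only at the points of this path. It uses neither $L$ nor any information on $\Fix V$.

\begin{lemma}\label{l-energy}
A stage of radius $r$ has energy at most $(r/b)^2$. The path generated by $Z(W,\rho)$ has energy at most $\rho^2$.
\end{lemma}

\begin{proof}
By induction on $d$, each call in (b) has energy at most $\ell^2$. Hence round $i$ has energy at most $2dM_{d,i}\ell^2=2^{-i}(r/b)^2$. It remains to sum over the rounds and the stages.
\end{proof}

In the next proposition the directions are only close to $W$, so the iterates drift in the directions of $W^\perp$. The bound on the length controls this drift.

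\begin{proposition}\label{p-key}
Let $d=\dim W\ge1$ and $\Gamma\ge1$. Let $x^0,\dots,x^m$ be an initial segment of the path generated by $Z(W,\rho)$ such that
\begin{equation}
\dist(u(x^k),W)<\eta_d\quad\text{and}\quad\Vert x^k-x^0\Vert\le\Gamma\rho\quad\text{for all }k<m. \label{e-flat}
\end{equation}
Then:
\begin{enumerate}
\item[$\mathrm{(i)}$] The length of the segment is at most $C_d(\Gamma)\rho$.

\item[$\mathrm{(ii)}$] If $N\ge1$ is an integer and $\Vert F(x^k)\Vert\ge2^{-N}L\rho$ for all $k<m$, then $m\le C_d(\Gamma)N^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $d$ and write $\Lambda:=\Lambda_d$. We consider only the steps in the given segment. Statements on the number of steps are made under the assumption of (ii).

\medskip
\textit{Step 1. Suppose that all steps in an initial part of a stage of radius $r$ start in one ball of radius $\Gamma'r$, where $\Gamma'\ge1$. Then this part has length at most $S_d(\Gamma')r$ and contains at most $S_d(\Gamma')N^{d-1}$ steps.}

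Consider a call (b) in round $i$. If $d=1$, then it makes no steps. Otherwise its steps start at points $x\in\Ball(c,r)$ with $\dist(u(x),W')<\eta_{d-1}$. These points are within $2r\le2M_{d,i}\ell$ of the starting point of the call. Since $\ell\le r\le\rho$, the induction hypothesis applies with $2M_{d,i}$ in place of $\Gamma$. Thus round $i$ has length at most $D_ir$ and at most $D_iN^{d-1}$ steps, where $D_i:=dM_{d,i}(1+C_{d-1}(2M_{d,i}))$.

The path between the centers of two different rounds of the stage contains an abandoned round, so its diameter exceeds $r$. Its energy is at most $(r/b)^2$. By Theorem \ref{t-loop}, the two centers are more than $r/b$ apart. By Lemma \ref{l-std}(ii), at most $(1+2b\Gamma')^n$ rounds occur. Summing over them proves the claim.

\medskip
\textit{Step 2. If a stage of radius $r$ ends with a complete round with center $c$, then the next stage stays in $\Ball(c,\Lambda r)$.}

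Let $c'\in\Ball(c,r)$ be the last point of the complete round. Suppose that the claim fails, and let $y$ be the first iterate of the next stage outside $\Ball(c,\Lambda r)$. That stage has radius $r/2$. By Step 1, the length of the path from $c'$ to $y$ is at most $S_d(2\Lambda)r/2$. By (\ref{e-flat}) and the definition of $\eta_d$,
\begin{equation}
\Vert P_{W^\perp}(y-c)\Vert\le r+\eta_dS_d(2\Lambda)r/2\le2r. \label{e-drift}
\end{equation}
By Lemma \ref{l-energy}, the path from $c$ to $y$ has energy at most $r^2$. In particular, it lies in $\Ball(c,2\Lambda r)$. Let $z$ be the point given by Lemma \ref{l-std}(i) for this ball. Then $\langle u(x^k),x^k-z\rangle\ge0$ for every step between $c$ and $y$. Summing (\ref{e-id}) over the complete round gives
\begin{equation*}
2\sum_k\ell_k\langle u(x^k),x^k-z\rangle\le\Vert c-z\Vert^2-\Vert c'-z\Vert^2+r^2\le2r\Vert c-z\Vert+r^2\le5\Lambda r^2.
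\end{equation*}
All terms are nonnegative, so we may keep only the steps made in item (c) of this round. Since $M_{d,i}\ell=\Lambda r$, there is a sweep in which these steps start at points $v^1,\dots,v^d$ with
\begin{equation*}
\sum_{p=1}^d\langle u(v^p),v^p-z\rangle\le\frac{5r}2.
\end{equation*}
We have $\Vert v^p-c\Vert\le r$, $\Vert u(v^p)-w_p\Vert<\eta_d$ and $\Vert c-z\Vert\le2\Lambda r$. Hence, by (\ref{e-eta}),
\begin{equation*}
\sum_{p=1}^d|\langle w_p,c-z\rangle|\le\sum_{p=1}^d\left(\langle u(v^p),v^p-z\rangle+2r\right)\le5dr.
\end{equation*}
By (a) and (b), each $w_p$ has distance at least $\eta_{d-1}-\eta_d\ge\eta_{d-1}/2$ from the span of its predecessors. Lemma \ref{l-std}(iii) yields
\begin{equation}
\Vert P_W(c-z)\Vert\le5dr/\kappa_d. \label{e-PW}
\end{equation}
On the other hand, summing (\ref{e-id}) from $c$ to $y$ gives $\Vert y-z\Vert^2\le\Vert c-z\Vert^2+r^2$. We expand this inequality, split the inner product along $W$ and $W^\perp$, and use (\ref{e-drift}) and (\ref{e-PW}):
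\begin{equation*}
\Vert y-c\Vert^2\le2\langle y-c,z-c\rangle+r^2\le\frac{10dr}{\kappa_d}\Vert y-c\Vert+8\Lambda r^2+r^2.
\end{equation*}
Dividing by $\Vert y-c\Vert>\Lambda r$, we get $\Vert y-c\Vert\le(10d/\kappa_d+9)r\le\Lambda r$, a contradiction.

\medskip
\textit{Step 3. The center $c$ of a complete round of radius $r$ satisfies $\Vert F(c)\Vert\le3Lr$.}

Otherwise $\Vert F(x)-F(c)\Vert\le\Vert F(c)\Vert/3$ on $\Ball(c,r)$, so $\langle u(x),u(c)\rangle\ge1/2$ there. The round has length at least $\Lambda r$. It would therefore move the iterate by at least $\Lambda r/2>r$, which is impossible for a complete round.

\medskip
We now apply Step 1 to the first stage with $\Gamma'=\Gamma$. By Step 2, it applies to every later stage with $\Gamma'=2\Lambda$. The radii of the later stages add up to at most $\rho$, which proves (i). Under the assumption of (ii), Step 3 shows that a stage of radius $2^{-j}\rho$ can be completed only if $j\le N+1$. Thus at most $N+2\le3N$ stages occur after the first one, which proves (ii).
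\end{proof}

\subsection{The rate of convergence}\label{ss-rate}

\begin{theorem}\label{t-main}
Let $V:\R^n\to\R^n$ be $a$-sectorial, let $\Id-V$ be $L$-Lipschitz and let $\Fix V\neq\emptyset$. Let $\{x^k\}_{k=0}^\infty$ be generated by the NEX method with arbitrary $x^0$ and $\rho>0$, and let $\Gamma\ge1+2\dist(x^0,\Fix V)/\rho$. Then:
\begin{enumerate}
\item[$\mathrm{(i)}$] $\Vert x^k-z\Vert^2\le\Vert x^0-z\Vert^2+\rho^2$ for all $k\ge0$ and $z\in\Fix V$.

\item[$\mathrm{(ii)}$] For every $\varepsilon\in(0,1)$ there is an index
\begin{equation*}
k\le C_n(\Gamma)\lceil\log_2(1/\varepsilon)\rceil^n\quad\text{with}\quad\Vert V(x^k)-x^k\Vert\le\varepsilon L\rho .
\end{equation*}

\item[$\mathrm{(iii)}$] $x^k$ converges to a fixed point of $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z\in\Fix V$. By monotonicity, $\langle F(x),x-z\rangle\ge0$ for all $x$. Hence (\ref{e-id}) gives
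\begin{equation}
\Vert x^l-z\Vert^2\le\Vert x^k-z\Vert^2+\sum_{j\ge k}\ell_j^2\quad\text{for }l\ge k, \label{e-QF}
\end{equation}
and (i) follows from Lemma \ref{l-energy}. By (i), $\Vert x^k-x^0\Vert\le\Gamma\rho$ for all $k$. For $W=\R^n$ the first condition in (\ref{e-flat}) holds trivially. Thus Proposition \ref{p-key}(ii) with $N=\lceil\log_2(1/\varepsilon)\rceil$ gives (ii). By (i), (ii) and the continuity of $V$, a subsequence converges to a fixed point. Inequality (\ref{e-QF}) for this point yields (iii).
\end{proof}

Equivalently, the least residual among $x^0,\dots,x^k$ is $O(\exp(-\delta k^{1/n}))$ for some $\delta>0$. The theorem applies to all operators of Example \ref{ex-class} on $\R^n$ which have a fixed point. We state two cases. In both, $R>0$ is an upper bound on the distance from $x^0$ to the solution set, and NEX is run with $\rho=R$.

\begin{corollary}\label{c-UT}
Let $A,B\subseteq\R^n$ be nonempty, closed and convex, let $\lambda,\mu>0$ satisfy $\lambda\mu<4$, and let $V:=(P_B)_\mu(P_A)_\lambda$ have a fixed point. There is a constant $C$, depending only on $n$, $\lambda$ and $\mu$, such that for every $\varepsilon\in(0,1/2)$:
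\begin{enumerate}
\item[$\mathrm{(i)}$] $\Vert V(x^k)-x^k\Vert\le\varepsilon R$ for some $k\le C\log^n(1/\varepsilon)$.

\item[$\mathrm{(ii)}$] If $A\cap B\neq\emptyset$, then $\max\{\dist(x^k,A),\dist(x^k,B)\}\le\varepsilon R$ for some $k\le C\log^n(1/\varepsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Proposition \ref{p-known} and Theorems \ref{t-calc} and \ref{t-main} with $\Gamma=3$. For (ii), take $z\in A\cap B$ in (\ref{e-coer}). By (\ref{e-RFNE}),
\begin{equation*}
(1-q)\left(\Vert g_x\Vert^2/\lambda+\Vert h_x\Vert^2/\mu\right)\le\Vert V(x)-x\Vert\,\Vert x-z\Vert .
\end{equation*}
Moreover, $\dist(x,A)=\Vert g_x\Vert/\lambda$ and $\dist(x,B)\le\Vert g_x\Vert+\Vert h_x\Vert/\mu$. In particular, $\Fix V=A\cap B$, so we may suppose that $\Vert x^k-z\Vert\le\sqrt2R$ for all $k$. Now apply (i) with a suitable constant multiple of $\varepsilon^2$ in place of $\varepsilon$.
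\end{proof}

\begin{corollary}\label{c-GD}
Let $f:\R^n\to\R$ be a convex function with an $L$-Lipschitz gradient which attains its minimum. Consider gradient descent $x^{k+1}=x^k-\sigma_k\nabla f(x^k)$ with the NEX step sizes. For every $\varepsilon\in(0,1/2)$ we have $f(x^k)-\min f\le\varepsilon LR^2$ for some $k\le C\log^n(1/\varepsilon)$, where $C$ depends only on $n$.
\end{corollary}

\begin{proof}
Apply Theorems \ref{t-calc}(i) and \ref{t-main} to $V=\Id-\nabla f$, and use $f(x)-f(z)\le\Vert\nabla f(x)\Vert\,\Vert x-z\Vert$.
\end{proof}

These bounds concern the best iterate, because a long step may increase the residual. Under a H\"older error bound, restarts give the same rate for the whole sequence. Let $z^0$ be a fixed point nearest to $x^0$, and suppose that for some $K>0$ and $\tau\in(0,1]$
\begin{equation}
\dist(x,\Fix V)\le K\Vert F(x)\Vert^\tau\quad\text{on }\Ball(z^0,\Vert x^0-z^0\Vert+1). \label{e-Hol}
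\end{equation}
By the \L ojasiewicz inequality \cite[Sec. 2.6]{BCR98}, such $K$ and $\tau$ exist whenever $V$ is semialgebraic. This includes operators built from projections onto semialgebraic convex sets.

\begin{corollary}
Let $V$ be as in Theorem \ref{t-main} and satisfy $\mathrm{(\ref{e-Hol})}$. Put $\rho_i:=2^{-2^i}$. In epoch $i=0,1,\dots$, run $Z(\R^n,\rho_i)$ from the current iterate until $\Vert F(x)\Vert^\tau\le\rho_{i+1}$. Then there are $x^\ast\in\Fix V$ and $C,\delta>0$ such that
\begin{equation*}
\Vert x^k-x^\ast\Vert\le C\exp(-\delta k^{1/n})\quad\text{for all }k\ge0.
\end{equation*}
\end{corollary}

\begin{proof}
Since $\sum_i\rho_i^2<1$, inequality (\ref{e-QF}) keeps the iterates in the ball in (\ref{e-Hol}). Hence epoch $i$ starts within $K'\rho_i$ of a fixed point $z^i$, where $K':=\max\{K,2\Vert x^0-z^0\Vert\}$. By Theorem \ref{t-main} with $\Gamma=1+2K'$, epochs $0,\dots,i$ contain $O(2^{in})$ steps in total. By (\ref{e-QF}), all iterates from epoch $i$ onward lie within $(K'+2)\rho_i$ of $z^i$. Thus $x^k$ converges to a fixed point $x^\ast$. In epoch $i$ we have $\Vert x^k-x^\ast\Vert\le2(K'+2)2^{-2^i}$ and $k^{1/n}=O(2^i)$.
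\end{proof}

\subsection{Optimality of the exponent}

Let $A:=\R^n\times\{0\}\subseteq\R^{n+1}$, identified with $\R^n$, and let $B\subseteq\R^{n+1}$ be nonempty, closed and convex. Consider $V:=P_AP_B$ as an operator on $A$. Then $\Id-V$ is the gradient of the restriction of $\frac12\dist(\cdot,B)^2$ to $A$, so Theorem \ref{t-main} applies with $a=L=1$. If $x^0=0$ and $\dist(0,A\cap B)\le1$, then NEX with $\rho=1$ stays in $\Ball(0,3)$ and needs $O(\log^n(1/\varepsilon))$ steps. By a \textit{deterministic rule} we mean any choice of $\sigma_k\in\R$ as a function of $P_B(x^0),\dots,P_B(x^k)$.

\begin{theorem}\label{t-lower}
For every $n\ge1$ there is $\delta_n>0$ with the following property. Let $\Gamma\ge1$ and let $\varepsilon>0$ be small enough, depending on $n$ and $\Gamma$. For every deterministic rule there is a closed convex set $B\subseteq\R^{n+1}$ with $\dist(0,A\cap B)\le1$ such that iteration $\mathrm{(\ref{e-iter})}$ with $V=P_AP_B$ and $x^0=0$ satisfies
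\begin{equation*}
\Vert V(x^k)-x^k\Vert\ge\varepsilon
\end{equation*}
whenever $k<\delta_n\log^n(1/\varepsilon)$ and $x^0,\dots,x^k\in\Ball(0,\Gamma)$.
\end{theorem}

The proof is given in the Appendix. Thus, for rules confined to a ball of fixed radius $\Gamma\ge3$, the worst-case number of steps has the exact order $\log^n(1/\varepsilon)$. For $n\ge2$, no such rule has a linear rate which is uniform in $B$.

\begin{remark}\rm
By Theorem \ref{t-calc}(iv), the condition $\lambda\mu<4$ is sharp for uniform sectoriality. By Example \ref{ex-DR}, the conclusion of Corollary \ref{c-UT} fails at the boundary point $\lambda=\mu=2$. We do not know whether a different rule gives this conclusion for $4\le\lambda\mu<\lambda+\mu$.
\end{remark}

\section{Appendix}

We prove Theorem \ref{t-lower}. The set $B$ is built while the rule runs. To move the coordinate $j+1$ appreciably, the rule has to finish a bisection in the coordinate $j$. After each such move it meets a new bisection problem.

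\medskip
\noindent\textit{Parameters.} For $x\in\R^n$ write $x_{>j}:=(x_{j+1},\dots,x_n)$. Terms containing $x_{>n}$ are zero, and statements about them are void. Let $N$ be an integer so large that $Q:=2^N\ge10n\Gamma N^n$. Put $r_n:=1/2$ and $G_n:=Q^7$, and define by descending recursion
\begin{equation*}
\omega_j:=r_jQ^{-4}\quad(j\le n),\qquad G_j:=\frac{Q^8G_{j+1}}{\omega_{j+1}},\quad r_j:=\frac{\omega_{j+1}^2}{10G_j}\quad(j<n).
\end{equation*}
Let $\gamma:=\omega_1/(G_1Q^2)$. Then $\sum_jr_j\le1$, $\omega_j\le\omega_{j+1}Q^{-4}$ and $\gamma^2\ge Q^{-m_n}$, where $m_n$ depends only on $n$. It is enough to keep the residual at least $\gamma^2$ for $k<N^n$, because we can then take $N=\lfloor m_n^{-1}\log_2(1/\varepsilon)\rfloor$.

\medskip
\noindent\textit{Games.} A \textit{game of level} $j$ has a \textit{site} $s\in\R^n$ and makes at most $N$ \textit{moves}. Put $c_0:=0$. If move $i$ is made at the iterate $x$, then we choose $c_i\in\{c_{i-1}\pm4\cdot8^{-i}r_j\}$ so that
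\begin{equation}
|x_j-c_i|\ge4\cdot8^{-i}r_j, \label{e-move}
\end{equation}
and we create the \textit{piece}
\begin{equation*}
p_i(v):=4^{-i}G_j\left(|v_j-c_i|-8^{-i}r_j\right)-\Vert v_{>j}-s_{>j}\Vert^2.
\end{equation*}
The intervals $I_i:=[c_i-8^{-i}r_j,c_i+8^{-i}r_j]$, $i\ge0$, are nested. Since $|c_i|\le r_j$ and $2G_jr_j<\omega_{j+1}^2/4$, we have
\begin{equation}
p_i(v)<G_j(|v_j|-r_j)\quad\text{if }\Vert v_{>j}-s_{>j}\Vert\ge\omega_{j+1}/2. \label{e-local}
\end{equation}
At any moment, let $h_j(v)$ be the maximum of $0$, of $G_j(|v_j|-r_j)$ and of all pieces created so far in games of level $j$. Put
\begin{equation*}
f(v):=n(\Vert v\Vert^2-1)+\sum_{j=1}^nh_j(v),\qquad B:=\{(v,t):t\ge\gamma f(v)\}.
\end{equation*}
Each $h_j+\Vert\cdot\Vert^2$ is a maximum of finitely many convex functions. Hence $B$ is closed and convex, and it shrinks as pieces are added.

\medskip
\noindent\textit{The construction.} At $k=0$ we open one game of each level, with site $x^0$, and each makes its first move. At any later time there is exactly one open game at each of the levels $J,\dots,n$, for some $J$. Call $x^k$ \textit{new} if $|x^k_J-x^l_J|>\omega_J$ for all $l<k$ from the opening of the current game of level $J$ onward. If $x^k$ is new, then this game makes a move. In addition, games of all levels $j<J$ are opened with site $x^k$ and make their first moves. If $x^k$ is not new, then nothing is added.

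Next we answer with the projection $(y^k,t_k)$ of $(x^k,0)$ onto the current set $B$. After that, as long as the open game of lowest level has made $N$ moves, we close it. We stop after $N^n$ answers, or earlier if an iterate leaves $\Ball(0,\Gamma)$.

For $j\ge2$, the $N$ moves of a game of level $j$ open $N$ games of level $j-1$ with disjoint lifetimes. By induction, a game of level $j$ cannot be closed before $N^j$ answers have been given in it. In particular, the game of level $n$ is open at every answer. Since $f\le G_1Q^2$ on $\Ball(0,\Gamma)$, we also have
\begin{equation}
\Vert y^k-x^k\Vert\le\dist((x^k,0),B)\le\omega_1. \label{e-near}
\end{equation}

\begin{lemma}\label{l-inv}
Suppose that a game of level $j$ with site $s$ is open when $x^k$ is answered. Then:
\begin{enumerate}
\item[$\mathrm{(i)}$] $\Vert x^k_{>j}-s_{>j}\Vert\le\omega_{j+1}Q^{-4}$, whereas $\Vert x^l_{>j}-s_{>j}\Vert>\omega_{j+1}$ for every $l$ preceding the opening of this game.

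\item[$\mathrm{(ii)}$] $|y^k_j-c_i|\ge3\cdot8^{-i}r_j$ for some move $i$ already made in this game.

\item[$\mathrm{(iii)}$] $\Vert y^k-x^k\Vert\ge\gamma^2$. If $\Vert x^{k+1}\Vert\le\Gamma$, then $\Vert x^{k+1}_{>j}-x^k_{>j}\Vert\le\omega_{j+1}Q^{-5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$, for all levels simultaneously.

(i) The first inequality follows by summing (iii) over fewer than $Q$ earlier steps. The second has to be checked only when the game is opened. Then $s=x^k$, and for $k\ge1$ this iterate is new at some level $J>j$. If $l$ belongs to the lifetime of the current game of level $J$, then $|x^l_J-s_J|>\omega_J\ge\omega_{j+1}$. Otherwise $J<n$, and (i) for that game gives $\Vert x^l_{>J}-s_{>J}\Vert>\omega_{J+1}/2\ge\omega_{j+1}$.

(ii) Consider any time in the lifetime of the game at which it makes no move. Then the $j$-th coordinate of the iterate is within $\omega_j$ of that of an earlier iterate in the same lifetime. If the lowest open level was $j$, this holds because the iterate is not new. If it was lower, this follows from (iii) for level $j-1$ and the preceding step. Consequently, $|x^k_j-x^l_j|\le k\omega_j$ for some time $l\le k$ at which the game made a move. Since $(k+1)\omega_j\le Q\omega_j=8^{-N}r_j$, (ii) follows from (\ref{e-move}) and (\ref{e-near}).

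(iii) Write $y:=y^k$. If $j<n$, then (i) and (\ref{e-near}) give $\Vert y_{>j}-s_{>j}\Vert\le2\omega_{j+1}Q^{-4}$. By (ii),
\begin{equation*}
h_j(y)\ge2G_jr_jQ^{-5}-4\omega_{j+1}^2Q^{-8}>0.
\end{equation*}
For level $n$ we obtain $h_n(y)\ge2G_nr_nQ^{-5}=Q^2$, so $f(y)\ge1$. Hence $t_k>0$, and the characterization of the projection onto an epigraph gives
\begin{equation}
t_k=\gamma f(y),\qquad x^k-y=\gamma^2f(y)g\quad\text{for some }g\in\partial f(y). \label{e-g}
\end{equation}

By the rules for subdifferentials of sums and maxima, $g_l=\xi_l+e_l$ for $l=1,\dots,n$. Here $\xi_l\in[-G_l,G_l]$ is a convex combination of the slopes, in the variable $v_l$, of the functions active in $h_l$ at $y$. The term $e_l$ comes from the quadratic terms, and $|e_l|\le10n\Gamma\le Q$.

The sites of earlier games of level $j$ are earlier iterates. By (i) and (\ref{e-local}), the pieces of these games are not active at $y$. Since $h_j(y)>0$, each active function in $h_j$ corresponds to an interval $I_i$, $i\ge0$, of the present game with $y_j\notin I_i$. These intervals are nested, so all the slopes have the same sign. Thus $|\xi_j|\ge4^{-N}G_j$, and
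\begin{equation*}
|g_j|\ge\frac{G_j}{2Q^2}\ge1,\qquad\Vert g_{>j}\Vert\le2nG_{j+1}.
\end{equation*}
The first assertion now follows from (\ref{e-g}). The step $x^{k+1}-x^k$ is a multiple of $g$. If $\Vert x^{k+1}\Vert\le\Gamma$, then its $j$-th coordinate has modulus at most $2\Gamma$, and so
\begin{equation*}
\Vert x^{k+1}_{>j}-x^k_{>j}\Vert\le8n\Gamma Q^2G_{j+1}/G_j\le\omega_{j+1}Q^{-5}.
\end{equation*}
This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-lower}]
Let $B$ be the set obtained at the end of the construction. We first show that all answers are projections onto this set. Since the sets shrink, it is enough to check that a piece $p_{i'}$ created after time $k$ does not change $f(y^k)$. If its game was opened after time $k$, then this follows from Lemma \ref{l-inv}(i), (\ref{e-near}) and (\ref{e-local}). Otherwise Lemma \ref{l-inv}(ii) provides a move $i<i'$ of the same game such that
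\begin{equation*}
|y^k_j-c_{i'}|\le|y^k_j-c_i|+8^{-i}r_j\le2\left(|y^k_j-c_i|-8^{-i}r_j\right).
\end{equation*}
Hence $p_{i'}(y^k)\le p_i(y^k)$. Therefore the rule, applied to the final set $B$, generates the same iterates, and $V(x^k)=y^k$. By Lemma \ref{l-inv}(iii), the residuals are at least $\gamma^2$.

It remains to find $z\in A\cap B$ with $\Vert z\Vert\le1$. Choose $z_n$ in the smallest interval of the game of level $n$. Suppose that $z_{>j}$ has been chosen. By Lemma \ref{l-inv}(i), at most one game of level $j$ has a site $s$ with $\Vert z_{>j}-s_{>j}\Vert<\omega_{j+1}/2$. Choose $z_j$ in its smallest interval, or put $z_j:=0$ if there is no such game. By (\ref{e-local}), $h_j(z)=0$ for all $j$. Since $\Vert z\Vert\le\sum_jr_j\le1$, we obtain $f(z)\le0$, that is, $(z,0)\in A\cap B$.
\end{proof}

\end{document}
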